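# Nesting Strongly Knit Clusters in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a social network are expected to contain smaller communities. We ask how far such nesting can go for the $(\alpha,\beta)$-clusters of Mishra, Schreiber, Stanton, and Tarjan. In an undirected graph, the limit does not depend on the number of vertices. With $\lambda=(1-\alpha)/(\beta-\alpha)$, the longest possible chain of nested clusters has $(\alpha/\beta)\lambda\ln\lambda+O(\lambda)$ members. For fixed $\alpha>0$ and $\beta\to\alpha$, the largest possible hierarchy inside one cluster has $(\frac1{2e}+o(1))\lambda^2$ members.

We then let each cluster choose its own thresholds. If the gaps $\gamma_i=\beta_i-\alpha_i$ along a chain are small, then $\sum_i\gamma_i^2/\ln(1/\gamma_i)\le\frac12+o(1)$. Conversely, every nonincreasing sequence of small gaps whose sum of this form is at most $\frac12-o(1)$ occurs. In particular, the largest gap that $k$ nested clusters can all have is $(\frac12+o(1))\sqrt{(\ln k)/k}$.

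## 1. Introduction

Social groups come in many sizes, and small ones often sit inside large ones: a research group belongs to a department, which belongs to a university. It is natural to expect a larger network to have room for more such levels.

In [Mishra et al. 08], a set of vertices is called an $(\alpha,\beta)$-cluster if each member has at least a $\beta$-fraction of the set as neighbors, while no outsider has more than an $\alpha$-fraction. The authors observe that one cluster may contain another, and show that the larger one must then be at least $(1-\alpha)/(1-\beta)$ times the size of the smaller. This leaves room for about $\log n$ levels in a graph with $n$ vertices.

How deeply can clusters nest? In a directed graph, logarithmic depth is attained. When friendship is mutual, the answer is quite different. The members of an inner cluster need many friends in the outer cluster, but external sparsity limits how many of these friendships the rest of the outer cluster can return. The inner cluster must cover the shortfall with its own edges, and it has only so many. We show that this obstruction bounds the depth, and we determine the bound asymptotically.

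### 1.1. Contributions

We first fix $\alpha$ and $\beta$, and put $\lambda=(1-\alpha)/(\beta-\alpha)$. We give two inequalities that the sizes of nested clusters must satisfy. For rational thresholds with $\alpha+\beta\ge1$, they characterize the possible proportions of a chain exactly (Theorem 4.4). For all $\alpha<\beta$, the longest chain has $(\alpha/\beta)\lambda\ln\lambda+O(\lambda)$ clusters (Theorem 4.5). A branching hierarchy with one root has at most $\lambda^2/(2e)+O(\lambda^{3/2})$ clusters, which is asymptotically tight for fixed $\alpha>0$ as $\beta\to\alpha$ (Theorem 4.6).

One might blame these limits on the use of the same thresholds at every level, since a university is sparser than a research group. Our main result removes that assumption. For small gaps $\gamma_i=\beta_i-\alpha_i$, a chain obeys a budget resembling Kraft's inequality for prefix codes: a cluster with gap $\gamma$ costs $\gamma^2/\ln(1/\gamma)$, and the total available is asymptotically $\frac12$. Staying below this budget is also sufficient when the gaps are arranged in nonincreasing order (Theorem 5.1).

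## 2. Related Work

The closest work is Section 4 of [Mishra et al. 08], whose Corollary 4.3 is the lower bound on the size ratio quoted above. The proof of their Corollary 4.2 counts the edges between $A\cap B$ and $A\setminus B$ in two ways, and our upper bounds start from the same idea. Although it is not noted there, that count applied to $B\subset A$ gives $|A|\le\lambda|B|$, and hence depth at most $1+\lambda\ln\lambda$. To our knowledge, the depth has not been studied before, and the four theorems listed above are new.

Later work on this criterion has mostly concerned finding and counting clusters. They can be listed in quasipolynomial time when the gap is constant [Arora et al. 12], there can be superpolynomially many [Balcan et al. 13], and detecting one takes quasipolynomial time under the exponential time hypothesis [Rubinstein 17]. Arora et al. leave hierarchical notions of community for future work. Common cores of clusters in real networks are studied in [He et al. 11], and clusters in a random network model in [Norwell 12].

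Hierarchies have been studied extensively under other definitions [Clauset et al. 08, Balcan and Liang 13, Tatti and Gionis 13, Schaub et al. 23], with the aim of modeling or recovering them. Lemma 5.3 borrows a familiar device from hierarchical random graph models, in which the edge density falls from one level to the next. On its own, that device gives about $1/\gamma$ levels with gap $\gamma$. The true maximum is about $\frac12\gamma^{-2}\ln(1/\gamma)$.

## 3. Preliminaries

### 3.1. Notation

Graphs $G=(V,E)$ are finite, have a loop at every vertex, and are undirected except in Section 6. The set of neighbors of $v$, including $v$, is $\Gamma(v)$. For $A,B\subseteq V$, let $E(A,B)=\sum_{v\in A}|\Gamma(v)\cap B|$. Note that $E(A,B)=E(B,A)$.

### 3.2. Formal Definition of Chains and Hierarchies

**Definition 3.1.** [Mishra et al. 08] Let $0\le\alpha<\beta\le1$. A nonempty set $C\subseteq V$ is an *$(\alpha,\beta)$-cluster* if $|\Gamma(v)\cap C|\ge\beta|C|$ for all $v\in C$, and $|\Gamma(v)\cap C|\le\alpha|C|$ for all $v\notin C$.

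We write $\gamma=\beta-\alpha$ and $\lambda=(1-\alpha)/\gamma$, so that $\lambda\ge1/\beta\ge1$. A set *has gap $\gamma$* if it is an $(\alpha,\beta)$-cluster for some thresholds differing by $\gamma$. It then has every smaller positive gap as well.

**Definition 3.2.** A *hierarchy* is a family of clusters in which any two are nested or disjoint, and one, the *root*, contains all the others. The *children* of a member $C$ are the maximal members strictly inside it. Its *layer* $L_C$ is the set of vertices of $C$ lying in no child, and $x_C=|L_C|$. A *chain* of length $k$ is a hierarchy $C_1\subsetneq\dots\subsetneq C_k$.

For a chain we write $L_i=C_i\setminus C_{i-1}$, $x_i=|L_i|$, and $s_i=x_1+\dots+x_i=|C_i|$, with $C_0=\varnothing$.

### 3.3. Graphs with Prescribed Densities

**Lemma 3.3.** *Given positive rationals $x_1,\dots,x_k$ and rationals $p_{il}=p_{li}\in[0,1]$ for $i\ne l$, there is a graph partitioned into $k$ cliques, of sizes proportional to the $x_i$, in which every vertex of part $i$ is adjacent to exactly a $p_{il}$-fraction of part $l$.*

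**Proof.** Let $q$ be a common denominator of the $p_{il}$. Scale the $x_i$ to be multiples of $q$, and split each part into $q$ equal cells numbered $0,\dots,q-1$. Join cell $a$ of part $i$ completely to cell $b$ of part $l$ when $(a+b)\bmod q<qp_{il}$. □

When we use this lemma, we measure sizes and numbers of neighbors in the units of the $x_i$.

## 4. Combinatorics of Nested Clusters

In this section all clusters have the same thresholds $\alpha$ and $\beta$.

### 4.1. Two Necessary Conditions

**Lemma 4.1.** *In a hierarchy of $(\alpha,\beta)$-clusters with root $R$, every member $C$ satisfies*

1. *$x_C=0$ or $\lambda x_C\ge|C|$;*
2. *$\lambda\sum_{D\subseteq C}x_D^2\ge|C||R|$, where $D$ ranges over members.*

**Proof.** Put $w(A,B)=(E(A,B)-\alpha|A||B|)/(1-\alpha)$. This function is symmetric, additive over disjoint unions, and at most $|A||B|$. If $D$ is a cluster, then $w(A,D)\ge|A||D|/\lambda$ for $A\subseteq D$, and $w(A,D)\le0$ for $A$ disjoint from $D$. In particular,
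$$w(D,B)=w(D,D)+w(B\setminus D,D)\le w(D,D)\quad\text{for all }B\supseteq D.\tag{4.1}$$

Since $L_C$ is disjoint from each child of $C$,
$$x_C|C|/\lambda\le w(L_C,C)\le w(L_C,L_C)\le x_C^2,$$
which proves (1). Adding (4.1) over the children $D$, with $B=C$, gives $w(C,C)\le x_C^2+\sum_{D\text{ child}}w(D,D)$. By induction, $w(C,C)\le\sum_{D\subseteq C}x_D^2$. Finally, $|C||R|/\lambda\le w(C,R)\le w(C,C)$ by (4.1), which proves (2). □

### 4.2. Constructing Chains

Suppose that all layers are cliques, joined to one another with density $\beta$. Every $C_j$ is then internally dense, but each outsider has $\gamma s_j$ too many neighbors in it. We remove these edges from the layers that can spare them. Below, $\pi_{im}$ is the amount of layer $m$ whose excess is charged to layer $i$.

**Lemma 4.2.** *Let $\alpha,\beta$ and $x_1,\dots,x_k>0$ be rational, and let $s_i=x_1+\dots+x_i$. Suppose that rationals $\pi_{im}\ge0$, for $i\le m$, satisfy $\sum_i\pi_{im}=x_m$ for every $m$, and for every $i$,*
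$$\text{(a)}\ \ \sum_m\pi_{im}\le\frac{\beta}{\gamma}x_i,\qquad\qquad\text{(b)}\ \ \sum_m\pi_{im}(s_k-s_m)\le x_i(\lambda x_i-s_i).$$
*Then some graph has a chain of $(\alpha,\beta)$-clusters with layer sizes proportional to the $x_i$.*

**Proof.** For $i<l$, let $c_{il}=\sum_{i\le m<l}\pi_{im}$ and $p_{il}=\beta-\gamma c_{il}/x_i$. By (a), $0\le p_{il}\le1$. Apply Lemma 3.3.

A vertex of $L_l$ has $\beta s_j-\gamma\sum_{i\le j}c_{il}$ neighbors in $C_j$ when $j<l$. The sum is at least $\sum_{m\le j}\sum_i\pi_{im}=s_j$, with equality if $j=l-1$. So the vertex has at most $\alpha s_j$ neighbors in $C_j$, and exactly $\alpha s_{l-1}$ in $C_{l-1}$.

For $j\ge i$, the number of neighbors that a vertex of $L_i$ has in $C_j$ is therefore
$$\alpha s_{i-1}+x_i+\sum_{i<l\le j}p_{il}x_l=\beta s_j+\gamma\Big(\lambda x_i-s_i-\frac1{x_i}\sum_{i<l\le j}c_{il}x_l\Big).$$
Since $\sum_{i<l\le k}c_{il}x_l=\sum_m\pi_{im}(s_k-s_m)$, condition (b) makes this at least $\beta s_j$. □

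**Corollary 4.3.** *If $B\subsetneq A$ are $(\alpha,\beta)$-clusters, then $1/\lambda\le|B|/|A|\le1-1/\lambda$. For rational $\alpha$ and $\beta$, every rational ratio in this range occurs.*

**Proof.** For a chain of length two, Lemma 4.1 gives $\lambda x_1\ge s_2$ and $\lambda x_2\ge s_2$. Conversely, these inequalities let us apply Lemma 4.2 with $\pi_{ii}=x_i$ and $\pi_{12}=0$. □

Containment thus requires $\lambda\ge2$, that is, $\beta\le(1+\alpha)/2$. The two-clique example of [Mishra et al. 08] has $\lambda=2$ exactly. For $\alpha=\frac14$ and $\beta=\frac34$, where their bound calls for a size ratio of at least three, containment never occurs.

For longer chains, the conditions of Lemma 4.1 remain sufficient when $\alpha+\beta\ge1$.

**Theorem 4.4.** *Let $\alpha,\beta$ and $x_1,\dots,x_k>0$ be rational, with $\alpha+\beta\ge1$. Some graph has a chain of $(\alpha,\beta)$-clusters with layer sizes proportional to the $x_i$ if and only if*
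$$\lambda x_j\ge s_j\quad\text{and}\quad\lambda\sum_{i\le j}x_i^2\ge s_js_k\qquad\text{for all }j.$$

**Proof.** Necessity is Lemma 4.1. For sufficiency, put $z_i=x_i(\lambda x_i-s_k)$, and call layer $i$ *thick* if $z_i\ge0$ and *thin* otherwise. Layer $k$ is thick, and every partial sum of the $z_i$ is nonnegative. Treating the thin layers in increasing order, we can therefore choose rationals $f_{im}\ge0$, for thick $i$ and thin $m>i$, with $\sum_if_{im}=-z_m$ and $\sum_mf_{im}\le z_i$.

For thick $i$ and thin $m$, set
$$\pi_{ii}=x_i,\qquad\pi_{im}=\frac{f_{im}}{s_k-s_m}\ \ (i<m),\qquad\pi_{mm}=\frac{x_m(\lambda x_m-s_m)}{s_k-s_m},$$
and let all other entries be zero. The entries are nonnegative, and column $m$ sums to $x_m$ for every $m$.

For a thin layer, (b) is an equality, and (a) holds because $\pi_{mm}\le x_m$ and $\gamma\le\beta$. For a thick layer, the left side of (b) is at most $x_i(s_k-s_i)+z_i=x_i(\lambda x_i-s_i)$. The left side of (a) is at most $s_k\le\lambda x_i\le\beta x_i/\gamma$, since $1-\alpha\le\beta$. Now apply Lemma 4.2. □

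For example, if $\alpha+\beta\ge1$ and $\lambda=2.9$, then layers in the proportion $12:7:10$ give three nested clusters, although the middle layer is thin.

### 4.3. Bounding the Length of a Chain

Let $h(\alpha,\beta)$ be the greatest length of a chain of $(\alpha,\beta)$-clusters in any graph. Long chains consist mostly of very small layers. Such a layer needs density about $\beta$ from the later vertices, which may supply only $\alpha$ on average. This explains the factor $\alpha/\beta$ below.

**Theorem 4.5.** *For all $0\le\alpha<\beta\le1$,*
$$\frac\alpha\beta\,\lambda(\ln\lambda-7)\ \le\ h(\alpha,\beta)\ \le\ \frac\alpha\beta\,\lambda(\ln\lambda+1)+\frac1\beta.$$

**Proof.** Let $r=\alpha/\beta$.

*Upper bound.* Given a chain of length $k$, put $y_i=x_i\max\{0,\,1-x_i/(\beta s_k)\}$. A vertex of $L_i$ has at least $\beta s_k-x_i$ neighbors in $C_k\setminus L_i$. Hence, for every $j$,
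$$\begin{aligned}\beta s_k\sum_{i\le j}y_i&\le\sum_{i\le j}E(L_i,C_k\setminus L_i)=2\sum_{i\le j}E(L_i,C_{i-1})+E(C_k\setminus C_j,C_j)\\&\le2\alpha\sum_{i\le j}x_is_{i-1}+\alpha s_j(s_k-s_j)\le\alpha s_js_k.\end{aligned}$$
Thus the partial sums of $y_i-rx_i$ are nonpositive. Since $1/s_i$ is positive and decreasing, summation by parts gives
$$\sum_i\frac{y_i}{s_i}\le r\sum_i\frac{x_i}{s_i}\le r\Big(1+\ln\frac{s_k}{s_1}\Big)\le r(1+\ln\lambda),$$
where the last step is Lemma 4.1(2) for $C_1$. By Lemma 4.1(1), $\lambda y_i/s_i\ge1-x_i/(\beta s_k)$. Summing over $i$ yields $k-1/\beta\le r\lambda(1+\ln\lambda)$.

*Lower bound.* Decreasing $\alpha$ or increasing $\beta$ cannot increase $h$, and the bound is continuous, so we may assume that $\alpha$ and $\beta$ are rational. Let $S_p=1^2+\dots+p^2$, and let $P\ge1$ be the largest integer with $S_P\le\lambda$.

We arrange the layers in blocks $p=1,\dots,P$, where block $p$ has total size $p^2$. It consists of a leading layer of size $a_p$, followed by
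$$n_p=\lfloor r\lambda(p^2-p)/S_p\rfloor$$
layers of size $S_p/\lambda$. Thus
$$p^2\ge a_p\ge(1-r)p^2+rp\ge\max\{p,\,(1-r)p^2\}.$$
Set $\pi_{im}=x_m$ if $i$ is the leading layer of the block containing $m$, and $\pi_{im}=0$ otherwise.

For a nonleading layer $i$ in block $p$, the left sides of (a) and (b) vanish, and $\lambda x_i=S_p\ge s_i$. For the leading layer, (a) reads $p^2\le a_p/(1-r)$, which holds. The left side of (b) is at most $p^2(s_k-s_i)\le\lambda a_p^2-a_ps_i$, as required.

Lemma 4.2 now gives a chain of length $\sum_p(n_p+1)\ge r\lambda\sum_p(p^2-p)/S_p$. Moreover,
$$\sum_{p\le P}\frac{p^2-p}{S_p}=\sum_{p\le P}\frac{6(p-1)}{(p+1)(2p+1)}\ge\sum_{p\le P}\Big(\frac3{p+1}-\frac6{(p+1)^2}\Big)\ge3\ln(P+1)-7.$$
The bound follows because $\lambda<S_{P+1}\le(P+1)^3$. □

When $\alpha=0$, the upper bound gives $\lfloor1/\beta\rfloor$. This is attained by unions of disjoint cliques of equal size.

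### 4.4. Bounding the Number of Clusters in a Hierarchy

Let $N(\alpha,\beta)$ be the greatest number of members in a hierarchy of $(\alpha,\beta)$-clusters in any graph.

**Theorem 4.6.** *For all $0\le\alpha<\beta\le1$, we have $N(\alpha,\beta)\le\lambda^2/(2e)+O(\lambda^{3/2})$. If $\alpha>0$, then also $N(\alpha,\beta)\ge\lambda^2/(2e)-O(\lambda/\alpha)$. The implied constants are absolute.*

**Proof.** The constant comes from the inequality
$$\ln a\le a^2/(2e)\qquad(a>0),\tag{4.2}$$
which is an equality at $a=\sqrt e$.

*Upper bound.* Rescale all sizes so that the root $R$ has size $\lambda$. Lemma 4.1(2) then reads $\sum_{D\subseteq C}x_D^2\ge|C|$. In particular, minimal members have size at least 1, so there are at most $\lambda$ of them. A member with an empty layer has at least two children, so there are fewer than $\lambda$ such members.

Let $\epsilon=1/(2\sqrt\lambda)$. Call a member $D$ *heavy* if $x_D\ge\epsilon$, and *light* if $0<x_D<\epsilon$. At most $\lambda/\epsilon$ members are heavy. For a member $C$, let $N_C$ count the light members $D\subseteq C$, and put
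$$S_C=|C|-\epsilon\sum_{\text{light }D\subseteq C}x_D,\qquad Q_C=\sum_{\text{heavy }D\subseteq C}x_D^2.$$
We have $Q_C\ge S_C$ because $x_D^2\le\epsilon x_D$ for light $D$. We claim that
$$\frac{(1-\epsilon)N_C}{\lambda}+\ln\frac z{S_C}\le\frac z{2e}\qquad\text{for all }z\in[S_C,Q_C].\tag{4.3}$$

We use induction. If $C$ is minimal, then $N_C=0$ and $z\le S_C^2$. So $z/S_C\le\sqrt z$, and (4.2) applies.

Otherwise, let $N,S,Q$ be the sums of $N_D,S_D,Q_D$ over the children $D$ of $C$. Any $z\in[S,Q]$ can be written as $\sum_Dz_D$ with $z_D\in[S_D,Q_D]$, and then
$$z/S\le\max_D(z_D/S_D)\le\prod_D(z_D/S_D).$$
Adding the children's inequalities shows that (4.3) holds for the triple $(N,S,Q)$. This settles the case $x_C=0$, and two cases remain.

- If $C$ is light, then $N_C=N+1$, $Q_C=Q$, and $S_C=S+(1-\epsilon)x_C$. By Lemma 4.1(1), $\ln(S_C/S)\ge(1-\epsilon)x_C/S_C\ge(1-\epsilon)/\lambda$. So (4.3) is preserved.
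- If $C$ is heavy, then $N_C=N$, $Q_C=Q+x_C^2$, and $S_C=S+x_C$. Write $z=z'+a^2$, where $z'=\min\{z,Q\}\in[S,Q]$ and $0\le a\le x_C$. Then
$$\frac{z/S_C}{z'/S}\le\frac{S+a^2}{S+a}\le\max\{1,a\}.$$
By (4.2), the logarithm of this ratio is at most $(z-z')/(2e)$. So (4.3) for $z$ follows from the inequality for $(N,S,Q)$ at $z'$.

Taking $C=R$ and $z=S_R\le\lambda$ gives $N_R\le\lambda^2/(2e(1-\epsilon))$. The hierarchy has at most $N_R+\lambda/\epsilon+\lambda$ members, which proves the upper bound.

*Lower bound.* As before, we may assume that $\alpha$ and $\beta$ are rational. We may also assume $\lambda\ge6+1/\alpha$, since otherwise the claim is trivial. This implies $\beta\ge2\gamma$.

Fix a rational $a\in(1,2)$. Let $s_i=a(\lambda/(\lambda-1))^{i-1}$, and let $k$ be the largest index with $s_k\le a^2$. Then $k\ge(\lambda-1)\ln a$, and $\lambda x_i=s_i$ for $i\ge2$. Put $b=s_k-a$, so that $b\le a(a-1)<a$.

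Apply Lemma 4.2 with $\pi_{1m}=x_m$ for all $m$. For $i\ge2$, conditions (a) and (b) are immediate. For $i=1$, they follow from $s_k\le2a$ and $s_kb\le a^2(\lambda-1)$. In the resulting chain, the first layer is joined to each later layer with density at least $\beta-\gamma s_k/a=\alpha-\gamma b/a$.

Take $\lfloor(\lambda-2-1/\alpha)/a^2\rfloor$ copies of this chain, and join layers in different copies with density $\alpha$. Add a clique $Z$ of size $1/\alpha$. With $\theta=\alpha(1-\alpha)$, join $Z$ to each first layer with density $\alpha-\theta b/a$, and to every other layer with density $\alpha+\theta$. These densities lie in $[0,1]$, so Lemma 3.3 applies.

A vertex of $Z$ has $\alpha s_j+\theta(s_j-s_k)\le\alpha s_j$ neighbors in any copy of $C_j$. Hence all copies of all the $C_j$ remain clusters.

To see that $V$ is a cluster, note that $|V|\le\lambda-2$. It suffices to show that every degree exceeds $\alpha|V|$ by at least $\gamma(\lambda-2)$. We use $\theta|Z|=1-\alpha=\gamma\lambda$.

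- In $Z$, the excess is $(1-\alpha)|Z|\ge\gamma\lambda$.
- In a layer other than a first layer, it is at least $\theta|Z|=\gamma\lambda$.
- In a first layer, it is at least $\gamma\lambda a-\gamma b^2/a-\gamma\lambda b/a\ge\gamma(\lambda-2)$.

We obtain a hierarchy with root $V$ and at least $\lambda^2(\ln a)/a^2-O(\lambda/\alpha)$ members. Let $a\to\sqrt e$. □

## 5. Lifting the Assumption of Common Thresholds

We now allow each $C_i$ its own thresholds $\alpha_i<\beta_i$, and prescribe only the gaps. The ratio $s_k/s_1$ is then unbounded. Define
$$F(\gamma)=\frac{\gamma^2}{\ln(1/\gamma)},$$
which is increasing on $(0,1)$.

**Theorem 5.1.** *For every $\delta>0$ there is an $\epsilon>0$ such that the following hold for all $k$ and all $\gamma_1,\dots,\gamma_k\in(0,\epsilon]$.*

1. *If a graph has a chain in which each $C_i$ has gap $\gamma_i$, then $\sum_iF(\gamma_i)\le\frac12+\delta$.*
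2. *If $\gamma_1\ge\dots\ge\gamma_k$ and $\sum_iF(\gamma_i)\le\frac12-\delta$, then some graph has such a chain.*

Taking all the gaps equal gives the following.

**Corollary 5.2.** *As $\gamma\to0$, the greatest length of a chain of clusters with gap $\gamma$ is $(\frac12+o(1))\gamma^{-2}\ln(1/\gamma)$. Equivalently, as $k\to\infty$, the supremum of the gaps that $k$ nested clusters can all have is $(\frac12+o(1))\sqrt{(\ln k)/k}$.*

### 5.1. Necessity

We place the clusters on a logarithmic scale. Each one occupies a short interval of its own, and forces the thresholds to fall by about $\gamma_i$ over a window of length about $\ln(1/\gamma_i)$. The total fall is at most 1.

**Proof of Theorem 5.1(1).** Let $C_i$ be an $(\alpha_i,\beta_i)$-cluster with $\beta_i-\alpha_i=\gamma_i$. Put
$$u_i=1-\alpha_i,\qquad v_i=u_i-\gamma_i/2,\qquad\tau_i=\ln(u_is_i),\qquad\ell_i=\ln(1/\gamma_i).$$
Note that $\gamma_i\le u_i\le1$. Fix $\eta\in(0,\frac12]$, and take $\epsilon$ so small that $\epsilon^\eta\le\eta$ and $\ln(1/\epsilon)\ge2/\eta$.

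*Disjoint intervals.* For $i\ge2$, counting the neighbors in $C_i$ of a vertex of $L_i$ gives $\beta_is_i\le\alpha_{i-1}s_{i-1}+s_i-s_{i-1}$. That is, $u_{i-1}s_{i-1}\le(u_i-\gamma_i)s_i$. By the convexity of $1/u$,
$$\tau_i-\tau_{i-1}\ge\int_{u_i-\gamma_i}^{u_i}\frac{du}u\ge\frac{\gamma_i}{v_i}.$$
So the intervals $J_i=(\tau_i-\gamma_i/v_i,\,\tau_i]$, for $1\le i\le k$, are disjoint. Each has length $|J_i|\le2$, and
$$F(\gamma_i)=|J_i|\,\gamma_iv_i/\ell_i.\tag{5.1}$$

*Falling thresholds.* For $j<i$, symmetry gives
$$\beta_is_is_j\le E(C_j,C_i)=E(C_j,C_j)+E(C_i\setminus C_j,C_j)\le s_j^2+\alpha_js_j(s_i-s_j).$$
Hence $\beta_i\le\alpha_j+u_js_j/s_i$, and so
$$u_j\le u_i-\gamma_i+e^{\tau_j-\tau_i}.\tag{5.2}$$

Let $U(t)=\max\{u_j:\tau_j\le t\}$, with $U(t)=0$ for $t<\tau_1$. Let $\mu$ and $\nu$ be the measures on the real line given by the jumps of $U$ and of $U^2/2$. Their total masses are at most $1$ and $\frac12$, respectively.

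Define the window $W_i=(\tau_i-(1+\eta)\ell_i,\,\tau_i]$. At its right end, $U\ge u_i$. At its left end, (5.2) and $u_i\ge\gamma_i$ give $U\le u_i-\gamma_i+\gamma_i^{1+\eta}\le u_i-(1-\eta)\gamma_i$. Therefore
$$\mu(W_i)\ge(1-\eta)\gamma_i,\qquad\nu(W_i)\ge(1-\eta)\gamma_iv_i.\tag{5.3}$$

Call $i$ *shadowed* if $W_i$ meets a window $W_j$ with $\ell_j<(1-\eta)\ell_i$. We sum separately over the two kinds of index.

*Unshadowed indices.* By (5.1) and (5.3), their total is at most
$$\frac1{1-\eta}\int\sum_{\substack{i\text{ unshadowed}\\ t\in W_i}}\frac{|J_i|}{\ell_i}\,d\nu(t).$$
Fix $t$ for which the inner sum is nonempty, and let $\ell$ be the largest $\ell_i$ in it. The index attaining $\ell$ is unshadowed, so every $\ell_i$ in the sum is at least $(1-\eta)\ell$. The corresponding $J_i$ are disjoint and lie in $[t-2,\,t+(1+\eta)\ell]$, an interval of length at most $(1+2\eta)\ell$. The unshadowed indices thus contribute at most
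$$\frac{1+2\eta}{2(1-\eta)^2}.$$

*Shadowed indices.* Suppose that $W_j$ shadows $i$. It is shorter than $W_i$ and meets it, so it lies in $W_i^+=[\tau_i-3\ell_i,\,\tau_i+3\ell_i]$. By (5.3), $\mu(W_i^+)\ge\gamma_j/2\ge\gamma_i^{1-\eta}/2$. Then (5.1) gives
$$F(\gamma_i)\le|J_i|\gamma_i\le2|J_i|\gamma_i^\eta\,\mu(W_i^+).$$
If $t\in W_i^+$ and $t'\in J_i$, then $|t-t'|\le4\ell_i$, so $\gamma_i^\eta\le\epsilon^{\eta/2}e^{-\eta|t-t'|/8}$. Since the $J_i$ are disjoint, the shadowed indices contribute at most
$$2\epsilon^{\eta/2}\iint e^{-\eta|t-t'|/8}\,dt'\,d\mu(t)\le\frac{32\,\epsilon^{\eta/2}}\eta.$$

Choosing first $\eta$ and then $\epsilon$ small makes the two contributions sum to at most $\frac12+\delta$. □

### 5.2. Sufficiency

Chains whose threshold intervals do not overlap can be placed one inside another.

**Lemma 5.3.** *For $t=1,\dots,T$, let $G_t$ have a chain of $k_t\ge1$ $(\alpha_t,\beta_t)$-clusters, where the $\beta_t$ are rational and $\beta_{t+1}\le\alpha_t$. Let $0<\xi<\min_t(\beta_t-\alpha_t)$. Then some graph has a chain consisting of $k_1$ $(\alpha_1+\xi,\beta_1)$-clusters, followed by $k_2$ $(\alpha_2+\xi,\beta_2)$-clusters, and so on.*

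**Proof.** By deleting vertices, we may assume that the chain in $G_t$ ends with $V(G_t)$. Apply Lemma 3.3 with one part of size $M^t$ for each vertex of each $G_t$, where $M$ is a large integer. Two parts from the same $G_t$ have density 1 if their vertices are adjacent, and density 0 otherwise. A part from $G_t$ and a part from an earlier graph have density $\beta_t$.

For a cluster $C$ in the chain of $G_t$, let $\hat C$ consist of the parts of $C$ together with the set $X$ of all vertices that come from earlier graphs. These sets form a chain.

A vertex of $\hat C$ is adjacent to at least a $\beta_t$-fraction of $\hat C\setminus X$. It is also adjacent to at least a $\beta_t$-fraction of the vertices from each earlier graph, because the $\beta$'s decrease and each $V(G_{t'})$ is a cluster of $G_{t'}$. So $\hat C$ is internally dense.

A vertex from a later graph is adjacent to at most a $\beta_{t+1}$-fraction of $\hat C$, and $\beta_{t+1}\le\alpha_t$. An outsider from $G_t$ has at most $|X|+\alpha_t|\hat C|$ neighbors in $\hat C$, and $|X|\le\xi|\hat C|$ for large $M$. □

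**Proof of Theorem 5.1(2).** Fix a small rational $\eta>0$, and let $\epsilon$ be small in terms of $\eta$. We use up the gaps in order, in rounds, starting from $\beta_1=1-\eta$.

Round $t$ takes place if $\beta_t\ge\eta$ and some gap is unused. Let $g_t$ be the first unused gap, choose a rational $d_t\in(g_t,(1+\eta)g_t]$, and set $\alpha_t=\beta_{t+1}=\beta_t-d_t$. The round uses the next $h_t=h(\alpha_t,\beta_t)$ gaps, or all that remain if there are fewer. If every gap is eventually used, then Lemma 5.3 with $\xi=\min_t(d_t-g_t)$ gives the required chain.

Suppose instead that after $T$ rounds we have $\beta_{T+1}<\eta$ and a first unused gap $g_{T+1}$. In each round, $\eta\le\beta_t\le1-\eta$. For small $\epsilon$ it follows that
$$\frac{\alpha_t}{\beta_t}\ge1-\eta\quad\text{and}\quad\ln\frac{1-\alpha_t}{d_t}-7\ge(1-\eta)\ln\frac1{g_t}.$$
Theorem 4.5 therefore gives
$$h_tF(g_t)\ge(1-\eta)^2(1-\alpha_t)\frac{g_t^2}{d_t}\ge(1-\eta)^4\int_{\alpha_t}^{\beta_t}(1-y)\,dy.$$

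Call round $t$ *steady* if $g_{t+1}\ge(1-\eta)g_t$. For small $\epsilon$, each gap $\gamma_i$ used in a steady round satisfies
$$F(\gamma_i)\ge F((1-\eta)g_t)\ge(1-\eta)^3F(g_t).$$
Over the other rounds, $g_t$ decreases geometrically, so their lengths $d_t$ sum to at most $2\epsilon/\eta$. The intervals $[\alpha_t,\beta_t]$ cover $[\eta,1-\eta]$, on which $1-y$ has integral $\frac12-\eta$. Hence
$$\sum_iF(\gamma_i)\ge(1-\eta)^7\Big(\frac12-\eta-\frac{2\epsilon}\eta\Big).$$
For small enough $\eta$ and $\epsilon$ this exceeds $\frac12-\delta$, a contradiction. □

## 6. Directed Graphs

The symmetry of friendship is essential to these bounds. In a directed graph, let $\Gamma(v)$ in Definition 3.1 be the set of out-neighbors of $v$, as in [Norwell 12].

**Proposition 6.1.** *Fix $0\le\alpha<\beta<1$, and let $\kappa=(1-\alpha)/(1-\beta)$. The greatest length of a chain of $(\alpha,\beta)$-clusters in a directed graph with $n$ vertices is $\log_\kappa n+O(1)$, where the constant depends on $\alpha$ and $\beta$.*

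**Proof.** As in [Mishra et al. 08], a vertex of $L_i$ shows that $\beta s_i\le\alpha s_{i-1}+s_i-s_{i-1}$. Thus $s_i\ge\kappa s_{i-1}$, which gives the upper bound.

Conversely, let $s_1=1$, $s_i=\lceil\kappa s_{i-1}+1/(1-\beta)\rceil$, and $C_i=\{1,\dots,s_i\}$, so that $s_k=O(\kappa^k)$. Let each vertex of $L_i$ point to all of $C_k\setminus C_{i-1}$, and to those $t\in C_{i-1}$ with $\lfloor\alpha t\rfloor>\lfloor\alpha(t-1)\rfloor$. For $j<i$, it has $\lfloor\alpha s_j\rfloor$ out-neighbors in $C_j$. For $j\ge i$, it misses at most $(1-\alpha)s_{i-1}+1\le(1-\beta)s_j$ vertices of $C_j$. So every $C_j$ is a cluster. Take the largest $k$ with $s_k\le n$, and add isolated vertices. □

## 7. Summary and Future Work

In an undirected graph, the gap between internal density and external sparsity limits the depth of nesting, however large the graph is. We determined this limit asymptotically, both for common thresholds and for thresholds that vary from level to level. One consequence applies to every hierarchical clustering method: on any root-to-leaf path of its output, at most $(\frac12+o(1))\gamma^{-2}\ln(1/\gamma)$ of the sets can have gap $\gamma$, as $\gamma\to0$.

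Several questions remain. Theorem 4.4 assumes $\alpha+\beta\ge1$, and we do not have a comparably simple characterization for smaller thresholds or for branching hierarchies. We also do not know whether Theorem 5.1(2) holds when the gaps are given in an arbitrary order.
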